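# Trim the Remainder by Re-solving: Second-Order Optimal Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study regret minimization in structured bandits with a finite hypothesis class. The CROP algorithm of Jun and Zhang attains the Graves–Lai rate $c\ln n$ up to a constant factor and has bounded regret when $c=0$. Other algorithms attain the exact constant $c$, but leave the size of the remainder open. We determine this remainder for Gaussian rewards and unique optimal allocations. It is of order $\sqrt{\ln n}$ exactly when the set of optimal *dual* solutions of the Graves–Lai program has positive Gaussian width, and this width is the optimal coefficient when the horizon is known. Otherwise, our anytime algorithm TRIM has regret at most $c\ln n+(c+d)\ln\ln n+O(\sqrt{\ln\ln n})$, where $d$ is the value of a second linear program. The coefficient $c+d$ is optimal in classes whose widths all vanish, and knowing the horizon lowers it to exactly $d$. TRIM has bounded regret when $c=0$. With a warm start, it also stays within a factor of three of the finite-time bound of CROP, or of UCB, at every horizon, up to an arbitrarily small additive constant.

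## 1 Introduction

In a structured bandit problem, the learner knows a class $\mathcal F$ of candidate mean reward functions on $K$ arms. An unknown $f^*\in\mathcal F$ generates the rewards. After pulling arms $a_1,\dots,a_n$, the learner has incurred

$$\mathrm{Reg}_n=\sum_{t=1}^n\Big(\max_a f^*(a)-f^*(a_t)\Big),\qquad R_n(f^*)=\mathbb E_{f^*}\mathrm{Reg}_n .$$

An algorithm with subpolynomial regret on all of $\mathcal F$ must have $R_n(f)\ge(1-o(1))c(f)\ln n$, where $c(f)$ is the value of a linear program [1, 11].

For finite $\mathcal F$, Jun and Zhang [15] introduced the anytime algorithm CROP. Their main theorem states that

$$R_n(f^*)\le c_1\big(c(f^*)\ln n+P_2\ln\ln n+P_3\ln(|\mathcal F|Q_1)+K_\psi\Delta_{\max}\big).\tag{1}$$

Here $c_1$ is a numerical constant, and the other coefficients do not depend on $n$ or explicitly on $K$. The bound is independent of $n$ when $c(f^*)=0$.

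The factor $c_1$ is known to be avoidable. Degenne et al. [6] and Dong and Ma [7] obtain $c(f^*)\ln n+o(\ln n)$. Wagenmaker and Foster [22] obtain $(1+\varepsilon)c(f^*)\ln n$ plus explicit lower-order terms, one of order $\sqrt{\ln n}$. To our knowledge, no earlier result answers the next question: *how small can the remainder $R_n(f)-c(f)\ln n$ be?*

We answer it with an algorithm called TRIM (Track Re-solved Information Minimizers) and matching lower bounds. The answer involves two Gaussian widths $\kappa\le\bar\kappa$ and the value $d$ of a linear program, all defined in Section 2. For Gaussian rewards and unique optimal allocations, the remainder is as follows, up to smaller terms.

| Instance | Anytime | Known horizon |
|---|---|---|
| $c=0$ | $O(1)$ | $O(1)$ |
| $c>0,\ \kappa=0$ | $(c+d)\ln\ln n$ | $d\ln\ln n$ |
| $\kappa>0$ | between $\kappa\sqrt{\ln n}$ and $\bar\kappa\sqrt{\ln n}$ | $\kappa\sqrt{\ln n}$ |

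The middle row is always attained. It is optimal, in the sense of Section 5, when all hypotheses have $\kappa=0$. This covers every class whose Graves–Lai programs have unique primal and dual solutions.

Section 3 describes TRIM. Section 4 gives the upper bounds and shows how to keep (1) at the same time. Section 5 gives the lower bounds, and Section 6 lists what remains open. Appendix A discusses related work and the ideas we borrow.

## 2 Problem definition and preliminaries

The class $\mathcal F\subset\mathbb R^K$ is finite, with $|\mathcal F|\ge2$. In round $t$ the learner observes $r_t=f^*(a_t)+\xi_t$. Given the past and $a_t$, the noise $\xi_t$ is 1-sub-Gaussian; other noise levels follow by scaling. *Gaussian noise* means i.i.d. $N(0,1)$ noise.

**Assumption 1 (Unique best arm).** Each $f\in\mathcal F$ has a single maximizer $a^*(f)$.

As in [15], this holds throughout. Let $\mu^*(f)=\max_af(a)$ and $\Delta_a(f)=\mu^*(f)-f(a)$. Let $T_a(t)$ count the pulls of $a$ in the first $t$ rounds. We write $\|\cdot\|$ for the maximum norm and set

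$$D_a(f,g)=\tfrac12(f(a)-g(a))^2,\qquad \mathrm{IC}(f,g,x)=\sum_ax_aD_a(f,g).$$

The smallest nonzero value of $D_a(f,g)$ is $D_{\min}$.

Following [15], each $f$ splits $\mathcal F$ into three parts. A hypothesis is *docile* if it differs from $f$ at $a^*(f)$. The remaining hypotheses are *equivalent*, forming $\mathcal E(f)$, if their best arm is $a^*(f)$, and *competing*, forming $\mathcal C(f)$, if not. Equivalent hypotheses have the same competing set.

**Asymptotically optimal regret.** The Graves–Lai program is

$$c(f)=\min\Big\{\sum_a\gamma_a\Delta_a(f):\ \gamma\ge0,\ \gamma_{a^*(f)}=0,\ \mathrm{IC}(f,g,\gamma)\ge1\ \ \forall g\in\mathcal C(f)\Big\}.\tag{2}$$

Thus $c(f)=0$ exactly when $\mathcal C(f)=\emptyset$. Let $\gamma(f)$ be the lexicographically smallest minimizer. Its support $S(f)$ is the set of *informative arms*. A hypothesis $g\in\mathcal C(f)$ is *tight* if $\mathrm{IC}(f,g,\gamma(f))=1$. We use the next assumption only where we say so.

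**Assumption 2 (Unique allocation).** For each $f\in\mathcal F$, program (2) has a single minimizer.

If $c(f)=0$, set $\kappa(f)=\bar\kappa(f)=d(f)=0$. For the rest of this section let $c(f)>0$. We drop the argument $f$ when it is clear.

**The width of the dual.** Define vectors in $\mathbb R^{\mathcal C(f)}$ by $D_a=(D_a(f,g))_g$ and $u_a=(f(a)-g(a))_g$. The optimal dual solutions of (2) form the polytope

$$\Lambda=\{\lambda\ge0:\ \langle\lambda,\mathbf 1\rangle=c,\ \ \langle\lambda,D_a\rangle\le\Delta_a\ \ \forall a\}.$$

Let $\bar\Lambda\supseteq\Lambda$ be the polytope obtained by imposing the last constraint only for $a\in S$. Put $h(v)=\max_{\lambda\in\Lambda}\langle\lambda,v\rangle$ and $\bar h(v)=\max_{\lambda\in\bar\Lambda}\langle\lambda,v\rangle$. With independent standard normal variables $N_a$, define

$$W=\sum_{a\in S}\sqrt{\gamma_a}\,N_au_a,\qquad \kappa(f)=\mathbb E\,h(W),\qquad\bar\kappa(f)=\mathbb E\,\bar h(W).$$

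The vector $W$ is the noise in the log-likelihood ratios under the allocation $\gamma$. The function $h$ gives the cost of repairing that noise.

**Hidden hypotheses.** Consider $g\in\mathcal E(f)$ that agrees with $f$ on $S(f)$. If $\gamma(g)=\gamma(f)$, we call $g$ a *clone* of $f$ and write $g\approx f$; this is an equivalence relation. Otherwise we call $g$ *hidden*. A hidden hypothesis calls for a different allocation, yet playing $\gamma(f)$ never reveals it. Define

$$\begin{aligned}d(f)=\min_{x\in\mathbb R^K}\ \sum_ax_a\Delta_a\quad\text{s.t.}\quad&x_{a^*(f)}=0,\qquad x_a\ge0\ \text{ for }a\notin S,\\ &\mathrm{IC}(f,g,x)\ge0\ \text{ for tight }g,\\ &\mathrm{IC}(f,g,x)\ge1\ \text{ for hidden }g.\end{aligned}\tag{3}$$

Coordinates in $S$ may be negative, because pulls aimed at hidden hypotheses can replace some informative pulls.

**Proposition 1.** Let $c(f)>0$.

1. Every $\lambda\in\bar\Lambda$ is supported on tight hypotheses and has $\langle\lambda,D_a\rangle=\Delta_a$ for $a\in S$.
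2. We have $0\le\kappa\le\bar\kappa\le2c\sqrt{\ln|\mathcal F|}$. Moreover, $\kappa=0$ if and only if $\langle\lambda,u_a\rangle$ is constant on $\Lambda$ for each $a\in S$. The same holds for $\bar\kappa$ and $\bar\Lambda$.
3. Under Assumption 2, $\kappa=0$ if and only if $\bar\kappa=0$.
4. Program (3) has a minimizer $x(f)$, and $0\le d(f)\le P_2$, where $P_2$ is the coefficient in (1) for $f^*=f$.

The proof is in Appendix B.

**Example: a two-sided hint.** Let $0<b<1$ and $0<\epsilon<b^2/4$. Take $f=(1,1-\epsilon,0)$ and $g_\pm=(1,1+\epsilon,\pm b)$. Then $S(f)=\{3\}$ and $c=2/b^2$. Both dual polytopes are the segment $\{\lambda\ge0:\lambda_++\lambda_-=c\}$, so $\kappa=\bar\kappa=2c/\sqrt\pi$. Deleting $g_-$ changes neither $c$ nor $\gamma(f)$, but it makes $\kappa=0$.

**Example: a conflict.** The lower bound of [15] uses $f_1=(1,1+\epsilon,0,0)$, $f_2=(1,1-\epsilon,b,0)$ and $f_3=(1,1-\epsilon,b,b')$, with $0<b<b'<1$ and small $\epsilon$. All widths vanish, and $f_3$ is hidden for $f_2$. Here $c(f_2)=2(1-b)/b^2$ and $d(f_2)=2/b'^2$.

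## 3 Track Re-solved Information Minimizers (TRIM)

The *evidence* for $f$ against $g$ after $t$ rounds is

$$Z_t(f,g)=\tfrac12\sum_{s\le t}\big[(r_s-g(a_s))^2-(r_s-f(a_s))^2\big].$$

TRIM compares it with three thresholds $1\le\zeta_t\le\eta_t\le\beta_t$, given by

$$\ell_t=\ln(15+\min\{t,m\}),\qquad\zeta_t=\sqrt{\ln\ell_t},\qquad\eta_t=\ln\ell_t+\zeta_t,\qquad\beta_t=\ell_t+\eta_t .$$

The anytime version takes $m=\infty$. If the horizon $n$ is known, $m$ is the first round in which the anytime value of $\beta_t$ reaches $\ln n$.

For $c(f)>0$, set $\varphi_a(f)=1/D_{\min}$ for $a\in S(f)\cup\{a^*(f)\}$, and $\varphi_a(f)=x_a(f)$ for the other arms. Then

$$\mathrm{IC}(f,g,\varphi(f))\ge1\qquad\text{for all }g\not\approx f.\tag{4}$$

This is clear if $g$ differs from $f$ on $S(f)\cup\{a^*(f)\}$. Otherwise $g$ is neither docile nor competing, so it is hidden and (3) applies.

Finally, for $y\in\mathbb R^{\mathcal C(f)}$, let $X^f(y)$ be the lexicographically smallest minimizer of

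$$\min\Big\{\sum_{a\in S(f)}z_a\Delta_a(f):\ z\ge0,\ \sum_{a\in S(f)}z_aD_a(f,g)\ge y_g\ \ \forall g\in\mathcal C(f)\Big\}.\tag{5}$$

> **Algorithm 1 (TRIM).** In round $t$, let the *leader* $f$ minimize the squared loss over $\mathcal F$. Write $Z(g)=Z_{t-1}(f,g)\ge0$ and $T_a=T_a(t-1)$. If $c(f)=0$, go to Exploit. Otherwise execute the first branch that applies. All free choices follow a fixed rule.
>
> 1. **Separate.** If some $g\ne f$ has $Z(g)<\zeta_t$, pull an arm with $f(a)\ne g(a)$.
> 2. **Floor.** If some arm has $T_a<\varphi_a(f)\eta_t$, pull it.
> 3. **Confirm.** If some $g\not\approx f$ has $Z(g)<\eta_t$, pull an arm with $f(a)\ne g(a)$.
> 4. **Steer.** If some $g\in\mathcal C(f)$ has $Z(g)<\beta_t$, set
> $$y_{g'}=\beta_t-Z(g')+\sum_{a\in S(f)}T_aD_a(f,g')\qquad(g'\in\mathcal C(f)).$$
> Pull an arm $a\in S(f)$ with $f(a)\neq g(a)$ and $T_a<X^f_a(y)$.
> 5. **Exploit.** Pull $a^*(f)$.

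We call $g$ the *rival* of the round. The arm required by Steer exists because $\sum_{a\in S(f)}T_aD_a(f,g)<y_g\le\sum_{a\in S(f)}X^f_a(y)D_a(f,g)$.

**Why re-solve?** Tracking the fixed allocation $\gamma(f)$ leaves noise of order $\sqrt{\ln n}$ in each coordinate of the evidence. The learner then pays for the slowest coordinate. Steer puts the realized noise into the program, so a surplus in one coordinate can offset a deficit in another. When $\bar\kappa=0$, the resulting cost is linear in the noise from the informative arms, and that noise has mean zero.

**Why three thresholds?** Exploiting a wrong arm can cost order $n$, and $\beta_t$ makes this rare enough. Steering with a wrong allocation costs order $\ln n$, and $\eta_t$ guards against it. Using a wrong floor costs order $\ln\ln n$, and $\zeta_t$ guards against that.

## 4 Analysis

Throughout, $C$ denotes a constant that depends only on $\mathcal F$ and may change from line to line.

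**Theorem 1.** For every $f^*\in\mathcal F$ and $n\ge3$, anytime TRIM satisfies the following, with $c,d,\bar\kappa$ evaluated at $f^*$.

1. If $c=0$, then $R_n(f^*)\le C$.
2. In all cases, $R_n(f^*)\le c\ln n+C\sqrt{\ln n}$.
3. If $\bar\kappa=0$, then
$$R_n(f^*)\le c\ln n+(c+d)\ln\ln n+C\sqrt{\ln\ln n}.$$
4. Under Gaussian noise and Assumption 2,
$$R_n(f^*)\le c\ln n+\bar\kappa\sqrt{\ln n}+C(\ln n)^{1/4}.$$

With a known horizon, the same bounds hold with $d$ in place of $c+d$.

The proof is in Appendix C. The main difficulty is that pulls cannot be undone, while the target $X^f(y)$ moves with the noise. We show that the target drifts upward fast enough for the wasted pulls to number $O(\sqrt{\ln\ln n})$ in expectation.

The constant $C$ may be large and may depend on $K$. The next result keeps the finite-time guarantee of a baseline algorithm.

**Theorem 2 (Warm start).** Suppose an anytime algorithm has regret at most $U_n(f)$ for all $n$ and $f$. Suppose $U_n(f)$ is nondecreasing in $n$, is $o(n)$, and has $\liminf_nU_n(f)/\ln n\ge c(f)$. For each $\varepsilon>0$, there is an anytime algorithm that satisfies items 1–4 of Theorem 1, with $C$ also depending on $U$ and $\varepsilon$, and

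$$R_n(f)\le3U_n(f)+\varepsilon\qquad\text{for all }n\text{ and }f.$$

With CROP as the baseline, one algorithm satisfies both Theorem 1 and the bound (1), up to its numerical constant and $\varepsilon$. With UCB as the baseline, we get asymptotic optimality together with regret comparable to UCB at all horizons. Section 6 of [15] asks for such an algorithm.

When the horizon is known, a separate algorithm replaces $\bar\kappa$ by $\kappa$.

**Proposition 2.** Under Gaussian noise, an algorithm that knows $n$ achieves $R_n(f)\le c(f)\ln n+\kappa(f)\sqrt{\ln n}+C(\ln n)^{2/5}$ for all $f$ and $n\ge3$.

Theorem 2 and Proposition 2 are proved in Appendix B.

## 5 Lower bound: Necessity of the second-order terms

Algorithms in this section may be randomized. They may know $n$ unless they are called anytime. For $\theta\in(0,1)$, call an algorithm *$\theta$-efficient* if $R_n(g)\le c(g)\ln n+O((\ln n)^\theta)$ for every $g\in\mathcal F$.

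**Theorem 3.** Assume Gaussian noise and Assumption 2. Fix $f$ with $c=c(f)>0$.

1. If $R_n(g)=O(\ln n)$ for every $g$, then
$$R_n(f)\ge c\ln n+\kappa\sqrt{\ln n}-O((\ln n)^{1/4}).$$
2. Every $\theta$-efficient algorithm has
$$\liminf_{n\to\infty}\frac{R_n(f)-c\ln n}{\ln\ln n}\ge(1-\theta)d-\theta c .$$
3. Every anytime $\theta$-efficient algorithm has
$$\limsup_{n\to\infty}\frac{R_n(f)-c\ln n}{\ln\ln n}\ge(1-\theta)(c+d).$$

Item 1 matches Proposition 2. It also matches anytime TRIM when $\kappa=\bar\kappa$, as in the two-sided hint. By Proposition 1(3) and Theorem 1(3), a $\sqrt{\ln n}$ term is necessary if and only if $\kappa>0$.

Now suppose all widths in $\mathcal F$ vanish. Any algorithm whose remainder is $O(\ln\ln n)$ on every instance, as that of TRIM is, is $\theta$-efficient for all $\theta>0$. Letting $\theta\to0$ shows that no such algorithm improves the coefficient $c+d$ (anytime) or $d$ (known horizon) on *any* instance. Among these algorithms, not knowing the horizon costs exactly $c\ln\ln n$ to second order.

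Jun and Zhang showed for one class that a noninformative arm may need $\Omega(\ln\ln n)$ pulls. Item 3 bounds the regret itself, on every instance with $c>0$.

The criterion for the $\sqrt{\ln n}$ term extends to ties. For any minimizer $\gamma$ of (2), let $\kappa(f,\gamma)$ be the width computed from $\gamma$.

**Proposition 3.** Assume Gaussian noise and $c(f)>0$, but not Assumption 2. If $\kappa(f,\gamma)>0$ for every minimizer $\gamma$, then any algorithm with $O(\ln n)$ regret on all of $\mathcal F$ has $R_n(f)\ge c\ln n+\Omega(\sqrt{\ln n})$. Otherwise, one such algorithm that knows $n$ has $R_n(f)\le c\ln n+O((\ln n)^{2/5})$.

Both results are proved in Appendix D.

## 6 Discussion

**Remaining coefficients.** If $\kappa<\bar\kappa$, we only bracket the anytime coefficient of $\sqrt{\ln n}$. If some widths in a class vanish and others do not, we only show that TRIM is $\frac12$-efficient. Its anytime $\ln\ln n$ coefficient is then within a factor of two of the best among $\frac12$-efficient algorithms. Without Assumption 2, we do not determine the exact coefficients.

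**Moderate horizons.** The warm start may be very long. Theorem 2 guarantees that little is lost against the baseline, but not that the improvement appears early.

# Appendix

## A Related work

**Instance-dependent regret bounds.** Following the most likely hypothesis and checking it with a likelihood ratio test goes back to Chernoff [3], and to [1, 11] for regret. Later work treats general structures [4, 6, 7, 22] and linear bandits [17, 21]. These papers cover infinite classes, which we do not, and [22] controls its lower-order coefficients far more explicitly than we control $C$.

Our threshold $\eta_t$ adapts the refined confidence set of CROP [15]. Our treatment of docile hypotheses follows the idea of Lattimore and Munos [19]. For unstructured bandits, terms of order $\ln\ln n$ are studied in [9, 13].

**Second-order sequential analysis.** The closest technical predecessors are Keener [16] and Lalley and Lorden [18]. They study second-order efficiency in the sequential design of experiments by controlling a random walk of log-likelihood ratios. Steer rests on the same idea. A square-root correction involving a Gaussian maximum appears for uncontrolled multihypothesis tests in [8]. Re-solving a linear program, and the role of its degeneracy, are familiar from revenue management [2, 14]. For testing and identification in general models, the second-order term is listed as open in [5].

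What we add is the theory for regret: the dual width criterion, the coefficients $d$ and $c+d$, and an anytime algorithm.

## B Details of the arguments

### B.1 Proof of Proposition 1

1. For $\lambda\in\bar\Lambda$, we have $c=\sum_{a\in S}\gamma_a\Delta_a\ge\sum_g\lambda_g\mathrm{IC}(f,g,\gamma)\ge c$. Equality at both steps gives the claim.

2. For any $\lambda,\lambda'$,
$$\mathbb E\max\{\langle\lambda,W\rangle,\langle\lambda',W\rangle\}=\tfrac12\mathbb E|\langle\lambda-\lambda',W\rangle|.$$
This gives nonnegativity. It also shows that zero width forces $\langle\lambda-\lambda',u_a\rangle=0$ for $a\in S$. The converse holds because $\mathbb EW=0$. For tight $g$ we have $W_g\sim N(0,2)$. Hence $\bar\kappa\le c\,\mathbb E\max_{g\text{ tight}}W_g\le2c\sqrt{\ln|\mathcal F|}$.

3. Strict complementarity [10] gives an optimal primal–dual pair in which every zero primal coordinate has a strict dual constraint. By uniqueness, some $\lambda^0\in\Lambda$ therefore has $\langle\lambda^0,D_a\rangle<\Delta_a$ for every suboptimal $a\notin S$. So $(1-s)\lambda^0+s\bar\Lambda\subseteq\Lambda$ for small $s>0$, and $\kappa\ge s\bar\kappa$.

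4. A large constant on all suboptimal arms is feasible for (3). If $x$ is feasible, then $\gamma+sx$ is feasible for (2) for small $s>0$, so $\sum_ax_a\Delta_a\ge0$. Hence a minimizer exists and $d\ge0$.

   By its definition in [15], $P_2$ is at least the cost of a nonnegative allocation $\phi$ on the suboptimal arms with $\mathrm{IC}(f,g,\phi)\ge1$ for all $g\in\mathcal E(f)$ such that $\gamma(g)\not\propto\gamma(f)$. These include every hidden $g$. Otherwise $\gamma(g)$ and $\gamma(f)$ would be the smallest feasible multiple of the same vector, and hence equal. So $\phi$ is feasible for (3). ∎

### B.2 Proof of Theorem 2

Let $w=\sqrt{2D_{\min}}/3$. The algorithm has parameters $k$ and $n_0$ and three phases.

1. Run the baseline for $n_0$ rounds. Let $\hat a$ be its most pulled arm, and let $\mathcal V=\{\mu^*(f):a^*(f)=\hat a,\ c(f)=0\}$.
2. Pull $\hat a$ $k$ times. Keep pulling it while the average reward of this phase is within $w$ of $\mathcal V$.
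3. Run anytime TRIM from scratch.

By Markov's inequality, $\mathbb P(\hat a\ne a^*(f^*))\le CU_{n_0}(f^*)/n_0$. On that event $f^*(\hat a)\notin\mathcal V$, since otherwise $f^*\in\mathcal C(f)$ for some $f$ with $c(f)=0$. So $f^*(\hat a)$ is at distance at least $3w$ from $\mathcal V$, and phase 2 has expected length at most $k+C$.

If $\hat a=a^*(f^*)$, phase 2 costs nothing. If also $c(f^*)=0$, it ends with probability at most $\sum_{i\ge k}2e^{-iw^2/2}$.

Choose $k$ large and then $n_0$ large. Since $\mathcal F$ is finite, Theorem 1 lets us ensure the following for all $f^*$:

- Phase 2 costs at most $\varepsilon/2$ in expectation.
- If $c(f^*)=0$, phase 3 costs at most $\varepsilon/2$ in expectation.
- If $c(f^*)>0$, the bound in Theorem 1(2) is at most $2U_n(f^*)$ for all $n\ge n_0$.

Phase 1 costs at most $U_{\min\{n,n_0\}}(f^*)$. Adding the three phases proves both claims. ∎

### B.3 Proof of Proposition 2

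We add one re-solving step to the test-and-commit scheme of [7]. Let $\ell=\ln n$, and assume $n$ is large.

1. Pull every arm $\lceil\ell^{1/3}\rceil$ times. Let $f$ be the leader, and discard these samples.
2. Pull each $a\in S(f)$ exactly $k_a=\lfloor\gamma_a(f)(\ell-\ell^{2/3})\rfloor$ times. Put $y_g=\ell+\ell^{2/5}-Z(f,g)$ for $g\in\mathcal C(f)$. If $\|y\|>\ell^2$, switch to a fresh run of TRIM.
3. Find a cheapest $z\ge0$ on *all* suboptimal arms of $f$ with $\sum_az_aD_a\ge y$. Pull each such arm $\lceil z_a\rceil$ times, and pull $a^*(f)$ $\lceil\ell^2\rceil$ times.
4. If $Z(f,g)\ge\ell$ for all $g$ with $a^*(g)\ne a^*(f)$, commit to $a^*(f)$. Otherwise switch to a fresh run of TRIM.

Given step 1, $e^{Z(f,f^*)}$ has mean one. So a wrong commitment has probability at most $1/n$ and costs $O(1)$ in expectation. Steps 1–3 use $O(\ell^2)$ pulls, and TRIM costs $O(\ell)$. We may therefore neglect events whose probability is smaller than every power of $1/\ell$.

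By Gaussian tail bounds, $f\ne f^*$ is such an event. Let $f=f^*$. The evidence after step 2 is $\sum_ak_aD_a+M$, where $M=\sum_a\sqrt{k_a}N_au_a$. We may assume $\|M\|\le\ell^{3/5}$. Then $\|y\|=O(\ell)$ and $y\le b\mathbf 1-M$, with $b=\ell^{2/3}+\ell^{2/5}+C$.

By duality, the cost of $z$ is at most the maximum of $\langle\lambda,b\mathbf 1-M\rangle$ over the vertices of the dual feasible polytope of (2). Since $\|M\|=o(b)$, a vertex in $\Lambda$ attains it. So step 3 costs at most $cb+h(-M)+C$.

Step 3 thus makes $O(\ell^{2/3})$ suboptimal pulls. Their noise has standard deviation $O(\ell^{1/3})$, against a margin of $\ell^{2/5}$. The pulls of $a^*(f)$ supply information at least $D_{\min}\ell^2$ against each docile hypothesis. Hence step 4 commits, except with negligible probability.

Finally, $\mathbb Eh(-M)=\kappa\sqrt\ell+O(\ell^{1/6})$. The total regret is at most

$$O(\ell^{1/3})+c(\ell-\ell^{2/3})+cb+\kappa\sqrt\ell=c\ell+\kappa\sqrt\ell+O(\ell^{2/5}).\qquad∎$$

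## C Upper bound proof

Fix $n$ and $f^*$. Symbols without an argument refer to $f^*$, and we write $\mathcal C^*=\mathcal C(f^*)$ and $\mathcal E^*=\mathcal E(f^*)$. For both choices of $m$, the thresholds are nondecreasing. For $t\le n$ and $\delta>0$ they satisfy

$$\ln t\le\beta_t\le3\ell_t,\qquad\eta_t\le2\zeta_t^2,\qquad\beta_t-\beta_{\lceil t/2\rceil}\le C,\qquad\sum_{s\le n}e^{-\beta_s}\le C,\tag{6}$$

$$\eta_n-\eta_t\le\delta(\beta_n-\beta_t)+C_\delta .\tag{7}$$

The sum in (6) is bounded because $\int_0^\infty e^{-\sqrt y}dy<\infty$ and the rounds after $m$ contribute at most one. Inequality (7) holds because the derivative of $\ln\ell+\sqrt{\ln\ell}$ tends to zero.

### C.1 Concentration inequalities

For any algorithm, $Z_t(f^*,g)=I_t(g)+M_t(g)$, where

$$I_t(g)=\mathrm{IC}(f^*,g,T(t)),\qquad M_t(g)=\sum_{s\le t}(f^*(a_s)-g(a_s))\xi_s .$$

We write $M_t$ for the vector $(M_t(g))_{g\in\mathcal C^*}$. For a stopping time $\tau\le n$ and $\delta>0$, let

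$$B(\tau,\delta)=\max_{g\in\mathcal F}\ \max_{\tau\le t\le n}\big\{|M_t(g)-M_\tau(g)|-\delta(I_t(g)-I_\tau(g))\big\}\ge0 .$$

The processes $\exp(\pm\delta M_t(g)-\delta^2I_t(g))$ are supermartingales. Restarting them at $\tau$ and applying Ville's inequality gives

$$\mathbb P(B(\tau,\delta)\ge x)\le2|\mathcal F|e^{-\delta x},\qquad\mathbb EB(\tau,\delta)\le C/\delta.\tag{8}$$

Put $B=B(0,\frac12)$ and $B_1=B(0,1)\le B$. For all $g$ and $t\le n$,

$$Z_t(f^*,g)\ge\tfrac12I_t(g)-B,\qquad Z_t(g,f^*)\le B_1.\tag{9}$$

### C.2 A lemma on the re-solved program

**Lemma 4.** Let $c>0$ and $X=X^{f^*}$. The map $X$ is Lipschitz, with some constant $L$. There is also $\epsilon_0>0$ such that, whenever $\|v\|\le\epsilon_0\beta$ and $0\le\beta'\le\beta$,

$$X_a(\beta'\mathbf 1-v)\le X_a(\beta\mathbf 1-v)-\tfrac12\gamma_a(\beta-\beta')\qquad(a\in S),\tag{10}$$

$$\sum_{a\in S}\Delta_aX_a(\beta\mathbf 1-v)=c\beta+\bar h(-v).\tag{11}$$

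*Proof.* Call a set of constraints of (5) *good* if no direction $e$ satisfying their homogeneous versions makes $(\langle\Delta,e\rangle,e_1,e_2,\dots)$ lexicographically negative. A feasible $z$ equals $X(y)$ exactly when all constraints of some good set are active at $z$.

So the graph of $X$ is a finite union of polyhedral cones. Their projections are closed convex cones that cover $\mathbb R^{\mathcal C^*}$. Since $X$ is single-valued, it is linear on each of them. Hence $X$ is Lipschitz and positively homogeneous. Also $X(\mathbf 1)=\gamma$.

The cones that miss $\mathbf 1$ are at positive distance from it. So if $\epsilon_0$ is small and $\beta'\ge\beta/2$, the point $\beta'\mathbf 1-v$ shares a cone with $\mathbf 1$. Then $X(\beta\mathbf 1-v)-X(\beta'\mathbf 1-v)=(\beta-\beta')\gamma$. If $\beta'<\beta/2$, the same identity holds up to an error of $2L\|v\|\le4L\epsilon_0(\beta-\beta')$. This proves (10) for small $\epsilon_0$.

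By duality, the left side of (11) is the maximum of $\langle\lambda,\beta\mathbf 1-v\rangle$ over the polytope $\{\lambda\ge0:\langle\lambda,D_a\rangle\le\Delta_a,\ a\in S\}$. Its vertices outside $\bar\Lambda$ have $\langle\lambda,\mathbf 1\rangle<c$. For small $\epsilon_0$ they cannot attain the maximum. ∎

### C.3 Lemmas on the execution of TRIM

A *checkpoint* is an Exploit round whose leader lies in $\mathcal E^*$. Checkpoints pull $a^*$.

**Lemma 5.** Let $t\le n$.

1. The first $t$ rounds contain at most $C(B+\zeta_t)$ Separate rounds, $C(B+\eta_t)$ Floor and Confirm rounds, and $C(B+\beta_t)$ Steer rounds.
2. The number of Exploit rounds that are not checkpoints is at most $Ce^B$. Its expectation is at most $C$.
3. There is a constant $C_0$ such that, if $t\ge C_0e^B$, at least $3t/4$ of the first $t$ rounds are checkpoints.

*Proof.* 1. Floor rounds number at most $\sum_a\lceil\eta_t\max_f\varphi_a(f)\rceil$. Now take a Separate, Confirm or Steer round $s\le t$, with leader $f$, rival $g$ and threshold $b_s$. We have

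$$Z_{s-1}(f^*,f)\le0,\qquad Z_{s-1}(f^*,g)\le Z_{s-1}(f,g)<b_t.$$

By (9), both $I_{s-1}(f)$ and $I_{s-1}(g)$ are at most $2(B+b_t)$. The pulled arm has $f(a)\ne g(a)$, so one of these two quantities grows by at least $D_{\min}$. Charge the round to that hypothesis. Each hypothesis is charged at most $1+2(B+b_t)/D_{\min}$ times.

2. Let $f\notin\mathcal E^*$ lead an Exploit round $s$. If $f$ and $f^*$ differ at $a^*(f)$, then $I_{s-1}(f)\le2B$ and the pull increases $I(f)$ by at least $D_{\min}$. There are at most $C(1+B)$ such rounds.

Otherwise $f^*\in\mathcal C(f)$, so $\beta_s\le Z_{s-1}(f,f^*)\le B_1$. By (6), at most $e^B$ rounds satisfy this. By (8), their expected number is at most $2|\mathcal F|\sum_{s\le n}e^{-\beta_s}\le C$.

3. At most $C(e^B+\ln(t+15))$ of the first $t$ rounds are not checkpoints. This is at most $t/4$ when $C_0$ is large. ∎

For the rest of this subsection let $c>0$. Call a round *stray* unless it is one of the following:

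- a checkpoint;
- a Floor or Confirm round led by $f^*$;
- a Steer round led by a clone of $f^*$, which may be $f^*$ itself.

An *anchor* is a checkpoint or round 1.

**Lemma 6.** There is a random variable $Q\ge1+B^2$ with $\mathbb EQ\le C\zeta_n$ such that the following hold.

1. At most $Q$ of the first $n$ rounds are stray.
2. If a non-stray Floor or Confirm round $t\le n$ pulls $a$, then $T_a(t-1)\le\varphi_a\eta_n+Q$.
3. At each anchor $s\le n$, we have $T_a(s-1)\ge\varphi_a\eta_s-CQ$ for all $a$, and $Z_{s-1}(f^*,g)\ge\beta_s-CQ$ for all $g\in\mathcal C^*$.
4. For each $t\le n$, some anchor $s\le t$ has $\beta_s\ge\beta_t-CQ$.
5. For each suboptimal $a\notin S$, we have $|T_a(n)-x_a\eta_n|\le CQ$.

*Proof.* Let $J$ be the number of stray rounds. Define

$$G=\frac{2(B+\eta_n)/\zeta_n+B(0,1/\zeta_n)}{D_{\min}},\qquad Q=1+B^2+J+G .$$

By (6) and (8), $\mathbb E[B^2+G]\le C\zeta_n$. If a leader $f\ne f^*$ with $c(f)>0$ gets past Separate in round $t$, then $\zeta_t\le Z_{t-1}(f,f^*)\le B$. In that case

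$$\eta_t\le2B^2.\tag{12}$$

1. We must show $\mathbb EJ\le C\zeta_n$. Lemma 5 covers Separate rounds and stray Exploit rounds. Stray Floor and Confirm rounds number at most $C(B+B^2)$, by (12) and Lemma 5(1) applied at the last of them.

Let $t$ be the last stray Steer round, if there is one. Its leader is not a clone of $f^*$ and got past Confirm, so $\eta_t\le B_1$. For $z\ge1$, the probability that $t$ exists and $\ell_t\ge z$ is therefore at most $2|\mathcal F|z^{-1}e^{-\sqrt{\ln z}}$. This is integrable in $z$. There are at most $C(B+\ell_t)$ stray Steer rounds, so their expected number is at most $C$.

2. For Floor this is immediate. In a Confirm round with rival $g$, all floors are met, so (4) gives

$$I_{t-1}(g)\ge\eta_t+(T_a(t-1)-\varphi_a\eta_t)D_{\min}.$$

Also $I_{t-1}(g)+M_{t-1}(g)<\eta_t$, and hence $I_{t-1}(g)\le2(B+\eta_n)$ by (9). Therefore

$$(T_a(t-1)-\varphi_a\eta_t)D_{\min}\le|M_{t-1}(g)|\le I_{t-1}(g)/\zeta_n+B(0,1/\zeta_n)\le D_{\min}G .$$

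3. For $s=1$, use $\beta_1\le C$. At a checkpoint, the leader $f$ has passed all four tests. So $Z_{s-1}(f^*,g)=Z_{s-1}(f,g)-Z_{s-1}(f,f^*)\ge\beta_s-B$. If $f=f^*$, the floors are met. If not, the bound on $T_a$ follows from (12).

4. If $t\ge C_0e^B$, Lemma 5(3) gives a checkpoint in $[t/2,t]$, and (6) applies. Otherwise $\beta_t\le C(1+B)$, and we take $s=1$.

5. Here $\varphi_a=x_a$, and all non-stray pulls of $a$ are Floor or Confirm pulls. Items 1 and 2 give the upper bound. Items 3 and 4 with $t=n$ give the lower bound, since $\eta_n-\eta_s\le\beta_n-\beta_s$. ∎

The next lemma controls the movement of the target. Define

$$v_t=M_t+\sum_{a\notin S}T_a(t)D_a\in\mathbb R^{\mathcal C^*}.$$

Pulls of $a^*$ do not change $v_t$.

**Lemma 7.** For each $\epsilon>0$, there is a random variable $Y\ge0$ with $\mathbb EY\le C_\epsilon\zeta_n$ such that

$$\|v_n-v_{t-1}\|\le\epsilon(\beta_n-\beta_t)+Y\qquad\text{for all }1\le t\le n.$$

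*Proof.* Fix $\delta\in(0,\frac12]$. Constants written $C$ do not depend on $\delta$. For each integer $j\ge0$, let $s_j$ be the first anchor $s\le n$ with $\beta_s\ge\beta_n-j$, or $n+1$ if there is none. The type of a round is determined by the earlier rounds, so $s_j-1$ is a stopping time. Put

$$B'=\sup_{j\ge0}\{B(s_j-1,\delta)-\delta j\}.$$

By (8) and a union bound over $j$, we have $\mathbb EB'\le C_\delta$.

Given $t$, Lemma 6(4) provides $j\le\beta_n-\beta_t+CQ$ with $s:=s_j\le t$. We count the rounds in $[s,n]$ that are not checkpoints. At most $Q$ of them are stray.

*Non-stray Floor and Confirm rounds.* By Lemma 6(2–3) and (7), they number at most

$$C(\eta_n-\eta_s+Q)\le C(\delta j+Q+C_\delta).$$

*Non-stray Steer rounds.* Let $r$ be such a round, with rival $g\in\mathcal C^*$. Then $Z_{r-1}(f^*,g)<\beta_n$. By Lemma 6(3),

$$\tfrac12\big(I_{r-1}(g)-I_{s-1}(g)\big)-(B'+\delta j)\le Z_{r-1}(f^*,g)-Z_{s-1}(f^*,g)\le j+CQ.$$

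The leader agrees with $f^*$ on $S$, so the pull increases $I(g)$ by at least $D_{\min}$. Hence these rounds number at most $C(j+Q+B')$.

It follows that $I_n(g)-I_{s-1}(g)\le C(j+Q+B'+C_\delta)$ for $g\in\mathcal C^*$. By the definition of $B'$,

$$\|M_r-M_{s-1}\|\le C\delta j+C(Q+B'+C_\delta)\qquad(s-1\le r\le n).$$

Non-stray Steer rounds pull only arms in $S$. So the same bound holds for the number of suboptimal pulls outside $S$ during $[s,n]$. Altogether,

$$\|v_n-v_{t-1}\|\le C\delta(\beta_n-\beta_t)+C(Q+B'+C_\delta).$$

Choose $\delta$ with $C\delta\le\epsilon$. ∎

### C.4 Main proofs

**Bounded regret.** Let $c=0$, so every $g\notin\mathcal E^*$ differs from $f^*$ at $a^*$. Put $t_0=\lceil C_0e^B\rceil$, enlarging $C_0$ so that $\frac34t_0D_{\min}>2B$. For $t_0\le t\le n$ and $g\notin\mathcal E^*$, Lemma 5(3) and (9) give $Z_t(f^*,g)>0$.

Thus every round after $t_0$ has its leader in $\mathcal E^*$ and is a checkpoint. By Lemma 5(1) and (6), at most $C(1+B)$ rounds are not Exploit rounds. Lemma 5(2) now proves Theorem 1(1).

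**The informative arms.** From now on let $c>0$. Apply Lemma 7 with $\epsilon=\min\{\epsilon_0,\min_{a\in S}\gamma_a/(2L)\}$. The case $t=1$ gives $\|v_n\|\le\epsilon\beta_n+Y$. So there is $\tilde v$ with $\|\tilde v\|\le\epsilon\beta_n$ and $\|\tilde v-v_n\|\le Y$. We claim that

$$T_a(n)\le X_a(\beta_n\mathbf 1-\tilde v)+C(Q+Y)\qquad(a\in S).\tag{13}$$

At most $Q$ rounds are stray. It therefore suffices to bound $T_a(t-1)$ at the last non-stray round $t$ that pulls $a$, if there is one.

Suppose $t$ is a Steer round with leader $f\approx f^*$. Then $X^f=X$, and the algorithm uses

$$y=\beta_t\mathbf 1-v_{t-1}-Z_{t-1}(f,f^*)\mathbf 1,\qquad0\le Z_{t-1}(f,f^*)\le B.$$

By Lemma 7, (10) and the choice of $\epsilon$,

$$\begin{aligned}T_a(t-1)<X_a(y)&\le X_a(\beta_t\mathbf 1-\tilde v)+L\big(\epsilon(\beta_n-\beta_t)+2Y+B\big)\\&\le X_a(\beta_n\mathbf 1-\tilde v)+L(2Y+B).\end{aligned}$$

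If $t$ is a Floor or Confirm round, then $T_a(t-1)\le\varphi_a\eta_n+Q\le\frac12\gamma_a\beta_n+CQ$. By (10) with $\beta'=0$, we have $\frac12\gamma_a\beta_n\le X_a(\beta_n\mathbf 1-\tilde v)$. This proves (13).

**All arms together.** Combine (13), (11) and Lemma 6(5). Since $\bar h$ is Lipschitz, subadditive and positively homogeneous,

$$\mathrm{Reg}_n\le c\beta_n+\bar h(-M_n)+\eta_n\Big[\bar h\Big(-\sum_{a\notin S}x_aD_a\Big)+\sum_{a\notin S}x_a\Delta_a\Big]+C(Q+Y).$$

For $\lambda\in\bar\Lambda$, Proposition 1(1) and the constraints of (3) give

$$0\le\Big\langle\lambda,\sum_ax_aD_a\Big\rangle=\sum_{a\in S}x_a\Delta_a+\Big\langle\lambda,\sum_{a\notin S}x_aD_a\Big\rangle .$$

So the bracket is at most $\sum_ax_a\Delta_a=d$. Taking expectations,

$$R_n(f^*)\le c\beta_n+d\eta_n+\mathbb E\bar h(-M_n)+C\zeta_n.\tag{14}$$

We have $\eta_n\le\ln\ln n+C\sqrt{\ln\ln n}$. Also $\beta_n\le\ln n+\eta_n+C$ for anytime TRIM, and $\beta_n\le\ln n+C$ with a known horizon.

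**The noise term.** For $g\in\mathcal C^*$, Lemma 5 gives $\mathbb EM_n(g)^2\le2\mathbb EI_n(g)\le C\beta_n$. Hence $\mathbb E\bar h(-M_n)\le C\sqrt{\beta_n}$, which proves item 2.

Let $\bar\kappa=0$. Write $M_n=M'+M''$, where $M'$ collects the pulls of arms in $S$. By Proposition 1(2), $\bar h(-M')=-\langle\lambda,M'\rangle$ for any fixed $\lambda\in\bar\Lambda$, and this has mean zero. By Lemma 6(5), $\mathbb E\|M''\|^2\le C\eta_n$. So $\mathbb E\bar h(-M_n)\le C\zeta_n$, which proves item 3.

For item 4, items 1 and 2 let us apply Lemma 8(3) below with $e_n=C\sqrt{\ln n}$. It gives $\mathbb E\bar h(-M_n)=\bar\kappa\sqrt{\ln n}+O((\ln n)^{1/4})$. ∎

## D Lower bound

The noise is now Gaussian, and $\ell=\ln n$. Constants may also depend on the algorithm. We use the notation of Appendix C.1 with $f^*=f$ and $c=c(f)>0$. We regard $T=T(n)$ as a vector indexed by the suboptimal arms, and let $\Gamma$ be the set of minimizers of (2).

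Put $\rho=\max_{g\in\mathcal C(f)}(\ell-Z_n(f,g))^+$. Then $\sum_aT_aD_a\ge(\ell-\rho)\mathbf 1-M_n$. So for every $\lambda\in\Lambda$, on every sample path,

$$\mathrm{Reg}_n\ge\Big\langle\lambda,\sum_aT_aD_a\Big\rangle\ge c(\ell-\rho)-\langle\lambda,M_n\rangle.\tag{15}$$

**Lemma 8.** Suppose $R_n(g)=O(\ell)$ for all $g$.

1. We have $\mathbb E_f\rho=O(\ln\ell)$. Consequently $R_n(f)\ge c\ell+\mathbb E_fh(-M_n)-O(\ln\ell)$.
2. If $R_n(f)\le c\ell+e_n$ with $e_n\ge\sqrt\ell$, then $\mathbb E_f\,\mathrm{dist}(T,\ell\Gamma)=O(e_n)$.
3. If also $\Gamma=\{\gamma\}$, then $\mathbb E_fh(-M_n)=\kappa\sqrt\ell+O(\sqrt{e_n})$. The same holds for $\bar h$ and $\bar\kappa$.

*Proof.* 1. Let $A=\{T_{a^*(f)}(n)>n/2\}$ and $g\in\mathcal C(f)$. By Markov's inequality, $\mathbb P_f(A^c)$ and $\mathbb P_g(A)$ are at most $C\ell/n$. Since $Z_n(f,g)$ is the log-likelihood ratio of the history,

$$\mathbb P_f(Z_n(f,g)\le\ell-z)\le e^{\ell-z}\,\mathbb P_g(A)+\min\{\mathbb P_f(A^c),e^{\ell-z}\}.$$

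The first term is at most $C\ell e^{-z}$. Capping it at one and integrating over $z\ge0$ gives $O(\ln\ell)$. The second term integrates to $O(\ell^2/n)$. For the consequence, maximize (15) over $\lambda$ before taking expectations.

2. Hoffman's bound [12] states that the distance to the solution set of a feasible system of linear inequalities is at most a constant times the largest violation. The constant depends only on the matrix. Apply it to the system $z\ge0$, $\sum_az_aD_a\ge\ell\mathbf 1$, $\langle\Delta,z\rangle\le c\ell$. This gives

$$\mathrm{dist}(T,\ell\Gamma)\le C\big(\rho+\|M_n\|+(\mathrm{Reg}_n-c\ell)^+\big).$$

We have $\mathbb E\|M_n\|=O(\sqrt\ell)$, because $\mathbb EM_n(g)^2=2\mathbb EI_n(g)=O(\ell)$ for $g\in\mathcal C(f)$. By (15), $\mathbb E(c\ell-\mathrm{Reg}_n)^+=O(\sqrt\ell)$. Hence $\mathbb E(\mathrm{Reg}_n-c\ell)^+=O(e_n)$.

3. Generate the noise of each arm in advance. Let $\Sigma_a(k)$ be the sum of the first $k$ values for arm $a$, so that $M_n=\sum_a\Sigma_a(T_a)u_a$. Conditionally on the other arms' noise and the algorithm's randomness, $T_a$ is a bounded stopping time for $\Sigma_a$. With $k_a=\lfloor\gamma_a\ell\rfloor$, orthogonality of martingale increments gives

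$$\mathbb E(\Sigma_a(T_a)-\Sigma_a(k_a))^2=\mathbb E|T_a-k_a|=O(e_n).$$

The variables $\Sigma_a(k_a)\sim N(0,k_a)$ are independent. The claim follows because $h$ and $\bar h$ are Lipschitz and positively homogeneous, and $W$ is symmetric. ∎

**Proof of Theorem 3(1).** For those $n$ with $R_n(f)>c\ell+\kappa\sqrt\ell$, there is nothing to prove. For the others, apply Lemma 8 with $e_n=(\kappa+1)\sqrt\ell$. ∎

The other two items need a bound on the upper tail of the regret.

**Lemma 9.** A $\theta$-efficient algorithm satisfies $\mathbb E_g(\mathrm{Reg}_n-c'\ell)^+=O(\ell^\theta)$ for every $g\in\mathcal F$ and $c'>c(g)$.

*Proof.* This is immediate if $c(g)=0$. Otherwise use the notation above with $g$ in the role of $f$, and fix $\lambda\in\Lambda$. By (15),

$$V=\mathrm{Reg}_n-c(\ell-\rho)+\langle\lambda,M_n\rangle\ge0.$$

Efficiency and Lemma 8(1) give $\mathbb EV=O(\ell^\theta)$. Take $\delta=1-c/c'$. The definition of $B(0,\delta)$ and the first inequality in (15) give $\langle\lambda,M_n\rangle\ge-\delta\,\mathrm{Reg}_n-cB(0,\delta)$. Hence

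$$(1-\delta)(\mathrm{Reg}_n-c'\ell)\le V+cB(0,\delta).$$

The right side is nonnegative, and by (8) its mean is $O(\ell^\theta)$. ∎

**Proof of Theorem 3(2–3).** Put $\bar T=\mathbb E_fT(n)$. The divergence decomposition and the data processing inequality [9, 20] give, for every event $A$ determined by the first $n$ rounds,

$$\mathrm{IC}(f,g,\bar T)\ge\mathbb P_f(A)\ln\frac1{\mathbb P_g(A)}-\ln2.\tag{16}$$

We use this only for competing and hidden $g$, for which $a^*(f)$ carries no information.

*Reduction to (3).* Suppose $\mathrm{IC}(f,g,\bar T)\ge b_1$ for all competing $g$, and $\mathrm{IC}(f,g,\bar T)\ge b_2>0$ for all hidden $g$. Then $(\bar T-b_1\gamma)/b_2$ is feasible for (3), so

$$R_n(f)\ge cb_1+db_2.\tag{17}$$

*Hidden hypotheses.* Let $g$ be hidden. The allocation $\gamma(f)$ is feasible for $g$ at cost $c(f)$, and it differs from $\gamma(g)$. By Assumption 2, $c(g)<c(f)$. Choose $c(g)<c'<c''<c(f)$, and let

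$$A=\Big\{\sum_{a\in S}\Delta_aT_a\ge c''\ell\Big\}.$$

Lemma 8(2) gives $\mathbb P_f(A)\to1$. The gaps of $f$ and $g$ agree on $S$, so Lemma 9 gives $\mathbb P_g(A)=O(\ell^{\theta-1})$. By (16), we may take $b_2=(1-\theta-o(1))\ln\ell$ for all large $n$.

*Competing hypotheses, any algorithm.* Let $A=\{T_{a^*(f)}(n)>n/2\}$ and $g\in\mathcal C(f)$. Then $\mathbb P_f(A)\ge1-C\ell/n$. Under $g$, the event $A$ forces linear regret, so Lemma 9 gives $\mathbb P_g(A)=O(\ell^\theta/n)$. We may thus take $b_1=\ell-\theta\ln\ell-O(1)$. Now (17) proves item 2.

*Competing hypotheses, anytime algorithms.* Let $k$ be a large integer and $N=2^{2k}$. For $k<j\le2k$, let $A_j$ be the event that $a^*(f)$ is pulled in at least half of the rounds in $(2^{j-1},2^j]$. Under $g\in\mathcal C(f)$,

$$\mathrm{Reg}_N\ge\Delta_{a^*(f)}(g)\sum_{k<j\le2k}2^{j-2}\mathbf 1_{A_j}.$$

Fix $c'>\max_gc(g)$. For large $k$, the right side is either zero or larger than $2c'\ln N$. So half of it is at most $(\mathrm{Reg}_N-c'\ln N)^+$, and Lemma 9 gives

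$$\sum_{k<j\le2k}2^j\sum_{g\in\mathcal C(f)}\mathbb P_g(A_j)=O(k^\theta).$$

Hence some $j\in(k,2k]$ has $\mathbb P_g(A_j)\le C2^{-j}k^{\theta-1}$ for all competing $g$. Also $\mathbb P_f(A_j)\ge1-Cj2^{-j}$.

Since the algorithm is anytime, we can apply (16) at horizon $n=2^j$. This gives $b_1=\ln n+(1-\theta)\ln\ln n-O(1)$ for infinitely many $n$. Now (17) proves item 3. ∎

**Proof of Proposition 3.** Appendix B.3 works for any choice of minimizers, which proves the second claim.

For the first, call an arm *loud* if $\langle\lambda,u_a\rangle$ is not constant on $\Lambda$. Every $\gamma\in\Gamma$ uses a loud arm. By compactness, each puts total weight at least some $\gamma_0>0$ on loud arms. We may assume $R_n(f)\le c\ell+\sqrt\ell$. For large $n$, Lemma 8(2) then shows that with probability at least $\frac12$, loud arms receive at least $k=\lfloor\gamma_0\ell/2\rfloor$ pulls.

A convex set covered by finitely many hyperplanes lies in one of them. Applying this to $\Lambda-\Lambda$, we find $\lambda,\lambda'\in\Lambda$ with $\langle\lambda-\lambda',u_a\rangle\ne0$ for all loud $a$. The martingale $H_t=\langle\lambda-\lambda',M_t\rangle$ moves only at loud pulls. Stop it at the $k$-th loud pull or at round $n$, whichever comes first, and call that time $\tau$.

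Then $\mathbb EH_\tau^2\ge k/C$. Also $H_\tau$ is $Ck$-sub-Gaussian, so $\mathbb EH_\tau^4\le Ck^2$. By optional stopping and Hölder's inequality,

$$\mathbb Eh(-M_n)\ge\tfrac12\mathbb E|H_n|\ge\tfrac12\mathbb E|H_\tau|\ge\frac{(\mathbb EH_\tau^2)^{3/2}}{2(\mathbb EH_\tau^4)^{1/2}}=\Omega(\sqrt\ell).$$

Lemma 8(1) completes the proof. ∎
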